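# Quadratic Convergence from Cutting Planes Alone at Finite-Type Minimizers of Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method is given for minimizing a continuous quasiconvex function of $n\ge2$ variables with compact level sets. Its only information is a unit normal to the level set at each point queried. It needs no function values, gradient lengths or line searches, and its iterates always approach the set of minimizers. If the Hessian is Lipschitz near the minimizer and positive definite there, convergence is Q-quadratic with $n+4$ normals per iteration. The Hessian may also be singular. If the $q$th derivative is Lipschitz near the minimizer and $f-\min f$ vanishes to order at most $q$ on every line through it, convergence is Q-quadratic with $O(n^2)$ normals per iteration, the constant depending only on $q$. A version that does not know $q$ converges Q-quadratically on every real-analytic function of the class. The results are asymptotic: they assume exact arithmetic and do not bound the length of the initial phase. Neither $n\ge2$ nor the finite order of vanishing can be dropped.

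**Keywords:** quasiconvex functions, level sets, cutting planes, degenerate minimizers.

## 1 Introduction

We consider the problem $\min_{x\in\Omega}f(x)$, where $\Omega\subset\mathbb R^n$ is open and convex, $n\ge2$, and $f$ is continuous with compact convex level sets. Our aim is to obtain quadratic convergence from the information used by a pure cutting plane method: one hyperplane through each point queried, with all better points on one side. We call its unit normal a *cut*. Where the gradient exists and is nonzero, the cut is the normalized gradient.

Echebest, Guardarucci, Scolnik and Vacchino [5] derived a Newton-like direction from hyperplanes at points of one level surface; the quadratic case also appears in Gaudioso and Monaco [6]. Their main result (Theorems 4.2 and 5.1 of [5]) is global and quadratic convergence for pseudoconvex functions with a Lipschitz Hessian that is positive definite at the minimizer. An iteration uses up to $n+1$ gradients and up to $n$ exact solutions of $f(y)=f(x_k)$ along a line. The recent method of ellipcenters [1,2] also works with points on a level surface, and its general guarantee is linear. Phat and Tran [13] treat quasiconvex functions with Newton-type methods, using Hessians and, for the fast rate, positive definiteness. At a nondegenerate minimizer, secant and quasi-Newton methods [8,18] are very efficient, but they use the lengths of the gradients.

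With cuts alone, the known rates are sublinear for normalized gradient methods [10,14] and linear for the classical cutting plane methods [11]. We know of no earlier superlinear rate in this model. At degenerate minimizers, Davis and Drusvyatskiy [3] prove nearly linear convergence of a gradient method for convex functions with fourth-order growth. Tensor methods converge superlinearly under uniform convexity of degree $q$ if they use derivatives of order at least $q$ [4,17]; see [7] for higher-order cutting plane models. Assembling a derivative of order $q$ from gradients takes on the order of $n^{q-1}$ of them.

We strengthen the theorem of [5] in three respects.

1. Under its hypotheses, Q-quadratic convergence is obtained with $n+4$ cuts per iteration. No level equation is solved.
2. Positive definiteness is replaced by *type at most $q$*: the $q$th derivative is Lipschitz near the minimizer, and $f-\min f$ vanishes to order at most $q$ on each line through it. Convergence remains Q-quadratic, with $O(n^2)$ cuts per iteration for each fixed $q$. Every real-analytic function of our class has finite type.
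3. Away from the minimizer, only continuity and quasiconvexity are needed, provided a cut is supplied at every point queried.

Geometrically, the small level sets around a minimizer of finite type are nearly affine copies of one body. An affine vector field whose flow permutes the level surfaces satisfies linear equations, and each equation can be measured with three cuts. We fit such a field and follow its flow toward the minimizer. Jacobson and Oksman [9] fitted Euler's identity for homogeneous functions to values and gradients. Here the homogeneity has unknown axes and unequal exponents, and only normals are observed.

The method is not monotone. It finds suitable starting data by restarts through a countable list, and we give no bound on their number.

Section 2 defines two local steps. Section 3 gives the general algorithm and its global convergence. Section 4 analyzes the local steps, and Section 5 proves the main theorem. Section 6 shows that two of its hypotheses cannot be dropped. The auxiliary results on the shape of small level sets are proved in the Appendix.

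## 2 The local steps

Throughout, $f$ is as in the first sentence of the Introduction, extended by $+\infty$ outside $\Omega$. Its minimum is $f^*$ and its set of minimizers is $X^*$. Vector norms are Euclidean and matrix norms are Frobenius.

**Definition 2.1:** A *cut* at $x\notin X^*$ is a unit vector $\nu(x)$ such that $\nu(x)^T(y-x)\le0$ whenever $f(y)<f(x)$.

A cut exists because $\{y:f(y)<f(x)\}$ is open and convex and does not contain $x$. If $\nabla f(x)$ exists and is nonzero, the only cut is $\nabla f(x)/\|\nabla f(x)\|$. Outside $\Omega$, a cut is a hyperplane separating the point from $\Omega$.

The oracle returns any cut, or reports that $x\in X^*$, in which case the method stops. For a differentiable pseudoconvex function on $\mathbb R^n$, the normalized gradient is such an oracle.

**Definition 2.2:** Let $q\ge2$ be even. A minimizer $x^*$ has *type at most $q$* if $f$ has a Lipschitz $q$th derivative near $x^*$ and there is no $v\ne0$ with $f(x^*+tv)-f^*=O(|t|^{q+1})$ as $t\to0$. It has *finite type* if this holds for some $q$.

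Since $X^*$ is convex, such a minimizer is unique. Type at most $2$, or simply type $2$, means that the Hessian is Lipschitz near $x^*$ and positive definite at $x^*$.

### 2.1 A Newton step from $n+2$ cuts

The gradient of a quadratic function is affine and has a symmetric Jacobian. The first property fixes the relative lengths of the gradients at three collinear points. The second then fixes the lengths at other points. Rescaling gradients to satisfy an identity valid for quadratics is an idea of [5], but the identities used here do not require equal function values.

Let $e_1,\dots,e_n$ be the canonical basis.

**Algorithm 2.1:** Given a center $c$ and a radius $r>0$:

*Step 1.* Set $y=c+2r(e_1+e_2)$ and $\nu^0=\nu(y)$. Choose $l$ with $|\nu^0_l|\ge n^{-1/2}$.

*Step 2.* Set $\nu^\pm=\nu(y\pm re_l)$. Solve $\alpha_+\nu^++\alpha_-\nu^-=2\nu^0$ by least squares, and set $\gamma^l=\alpha_+\nu^+-\nu^0$.

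*Step 3.* For $i\ne l$ set
$$\nu^i=\nu(y+r^2e_i),\qquad \alpha_i=\frac{\nu^0_l+r\gamma^l_i}{\nu^i_l},\qquad \gamma^i=\frac{\alpha_i\nu^i-\nu^0}{r}.$$

*Step 4.* Solve $[\gamma^1\cdots\gamma^n]\,d=-\nu^0$ and return $c_+=y+rd$. •

The algorithm *breaks down* if a denominator vanishes or one of its two linear systems is rank deficient.

### 2.2 A step for degenerate minimizers

We identify an affine map $u\mapsto c+Bu$ and an affine vector field $X(u)=Au+b$ with the matrices
$$\begin{pmatrix}B&c\\0&1\end{pmatrix},\qquad \begin{pmatrix}A&b\\0&0\end{pmatrix}.$$
Thus $\operatorname{tr}X=\operatorname{tr}A$, and $e^{tX}$ is the flow of $X$. The fields form a space of dimension $N=n(n+1)$.

The flow of $X$ permutes the level surfaces of a smooth function $P$ when $\nabla P^TX$ is constant on each of them. This is the usual infinitesimal test for a symmetry [12]. To express it through normals, take a *test pair* $(u,v)\in\mathbb R^n\times\mathbb R^n$ with $\nabla P(u)\neq0$. Put $\omega_P=\nabla P/\|\nabla P\|$, $\omega=\omega_P(u)$ and $p=v-(\omega^Tv)\omega$, and define
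$$\ell_P(X;u,v)=\frac{p^T\nabla(\nabla P^TX)(u)}{\|\nabla P(u)\|}=\gamma^TX(u)+\omega^TAp,\qquad \gamma=\frac{\nabla^2P(u)\,p}{\|\nabla P(u)\|}.\tag{2.1}$$
The Jacobian of $\omega_P$ at $u$ is $W=(I-\omega\omega^T)\nabla^2P(u)/\|\nabla P(u)\|$. Since the Hessian is symmetric and $p\perp\omega$,
$$\gamma=Wp+(p^TW\omega)\,\omega.\tag{2.2}$$
So (2.1) involves only the normal and two of its directional derivatives.

A *frame* is an invertible affine map $\Phi(u)=c+Bu$. Its *center* is $c$ and its *size* is $\rho=|\det B|^{1/n}$. The cut seen in the frame is
$$\omega_\Phi(u)=\frac{B^T\nu(\Phi(u))}{\|B^T\nu(\Phi(u))\|}.$$
For even $q\ge2$ put
$$M=\operatorname{lcm}(2,4,\dots,q),\qquad \eta=2^{1/(qM)}-1\le\frac1{qM}.$$

**Algorithm 2.2:** Given $q$, test pairs $(u^j,v^j)$ for $j=1,\dots,N$, and a frame $\Phi$ of size $\rho<1$:

*Step 1.* Set $\delta=\rho^{1/M}$ and $\tau=\eta\ln(1/\rho)$.

*Step 2.* For each $j$ set $\hat\omega=\omega_\Phi(u^j)$, $\hat p=v^j-(\hat\omega^Tv^j)\hat\omega$ and
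$$\hat\gamma=\frac{\omega_\Phi(u^j+\delta\hat p)-\hat\omega+\big(\hat p^T\omega_\Phi(u^j+\delta\hat\omega)\big)\hat\omega}{\delta}.$$
Define the linear form $\hat\ell_j(X)=\hat\gamma^TX(u^j)+\hat\omega^TA\hat p$.

*Step 3.* Find the affine field $X$ that minimizes $\sum_j\hat\ell_j(X)^2+\delta^2\|X\|^2$ subject to $\operatorname{tr}X=n$.

*Step 4.* Return $\Phi_+=\Phi e^{-\tau X}$. •

This algorithm never breaks down and uses $3N$ cuts. Since $\det e^{-\tau X}=e^{-n\tau}$, the new frame has size $\rho^{1+\eta}$. Hence $qM$ consecutive applications square the size.

## 3 The general algorithm and global convergence

A *seed* is a finite set of data that defines a local process. Started at a point $w$, the process has center $w$ and radius $r_0\le1/2$. Each update produces a new center and the radius $r_+=\Lambda r^2$, where $\Lambda r_0\le1/2$. In particular $r_+\le r/2$. There are two kinds of seeds.

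- A *Newton seed* is an integer $j\ge1$. It has $r_0=2^{-j}$ and $\Lambda=2^{j-1}$. An update is one application of Algorithm 2.1.
- A *frame seed of order $q$* consists of $N$ rational test pairs and a rational matrix $B$ with $0<|\det B|^{1/(nq)}\le1/2$. The initial frame is $u\mapsto w+Bu$. An update consists of $qM$ applications of Algorithm 2.2. The center is that of the current frame, the radius is $r=\rho^{1/q}$, and $\Lambda=1$.

There are countably many seeds. A *list* for a set of seeds is a sequence in that set in which every member occurs infinitely often.

**Algorithm 3.1:** Given $w_1\in\mathbb R^n$ and a list, start its first seed at $w_1$. Put $h_k=k^{-2/3}$. For $k=1,2,\dots$, with current center $c_k$ and radius $r_k$:

*Step 1.* Set $w_{k+1}=w_k-h_k\nu(w_k)$ and $z_k=c_k+\sqrt{r_k}\,(w_k-c_k)$.

*Step 2.* Update the local process, obtaining $c_+$ and $r_+$. *Reject* the iteration if the update breaks down or one of the following inequalities fails:
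$$\|c_+-c_k\|\le2r_k,\qquad \nu(z_k)^T(c_k-z_k)\le r_k.\tag{3.1}$$

*Step 3.* If the iteration is rejected, start the next seed of the list at $w_{k+1}$. Otherwise set $c_{k+1}=c_+$ and $r_{k+1}=r_+$.

*Step 4.* If the iteration is not rejected and $r_k\le1/k$, set $x_k=c_k+5r_ke_1$. Otherwise set $x_k=w_k$. •

An iteration uses two cuts besides those of the update. The shift in Step 4 serves only to turn the R-quadratic convergence of the centers into Q-quadratic convergence. From now on we assume that the algorithm does not stop at a minimizer.

The next two lemmas are the standard analysis of the normalized gradient method; see [10].

**Lemma 3.1:** Let $\bar x\in X^*$. Then $\nu(x)^T(x-\bar x)\ge0$ for all $x\notin X^*$. If $\nu(y_k)^T(y_k-\bar x)\to0$, then $\operatorname{dist}(y_k,X^*)\to0$.

*Proof.* The first claim is part of Definition 2.1. Given $t>f^*$, choose $\theta>0$ so that $f<t$ on the closed ball of radius $\theta$ about $\bar x$. If $f(x)\ge t$, Definition 2.1 with $y=\bar x+\theta\nu(x)$ gives $\nu(x)^T(x-\bar x)\ge\theta$. Hence $f(y_k)\to f^*$, and the claim follows from the compactness of the level sets. ∎

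**Lemma 3.2:** The sequence $\{w_k\}$ converges to a point $\bar w\in X^*$.

*Proof.* For every $\bar x\in X^*$,
$$\|w_{k+1}-\bar x\|^2=\|w_k-\bar x\|^2-2h_k\nu(w_k)^T(w_k-\bar x)+h_k^2 .$$
Since $\sum h_k^2<\infty$, the sequence $\|w_k-\bar x\|$ converges and $\sum h_k\nu(w_k)^T(w_k-\bar x)<\infty$. Since $\sum h_k=\infty$, the inner products tend to zero along a subsequence. By Lemma 3.1, $\{w_k\}$ has a limit point $\bar w\in X^*$. Taking $\bar x=\bar w$ finishes the proof. ∎

**Theorem 3.1:** For every list, $\operatorname{dist}(x_k,X^*)\to0$. If only finitely many iterations are rejected, then $\{x_k\}$ converges Q-quadratically to a minimizer.

*Proof.* By Lemma 3.2, for the first claim it suffices to consider the indices at which the first alternative of Step 4 is taken, supposing that there are infinitely many. Along them $r_k\to0$. We have
$$c_k-z_k=\frac{\sqrt{r_k}}{1-\sqrt{r_k}}\,(z_k-w_k).\tag{3.2}$$
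So (3.1) gives $\nu(z_k)^T(z_k-w_k)\le\sqrt{r_k}$, and
$$0\le\nu(z_k)^T(z_k-\bar w)\le\sqrt{r_k}+\|w_k-\bar w\|\to0 .$$
By Lemma 3.1, $\operatorname{dist}(z_k,X^*)\to0$. In particular $z_k-w_k$ is bounded, so $c_k-z_k\to0$ by (3.2). Thus $\operatorname{dist}(x_k,X^*)\to0$.

Suppose now that the rejections cease. For all large $k$ we have $r_{k+1}=\Lambda r_k^2\le r_k/2$ with a fixed $\Lambda$, and eventually $r_k\le1/k$. By (3.1), $c_k$ converges to a point $\bar x$, and $\|c_k-\bar x\|\le4r_k$. The first claim gives $\bar x\in X^*$. Finally $r_k\le\|x_k-\bar x\|\le9r_k$, so
$$\|x_{k+1}-\bar x\|\le9\Lambda\|x_k-\bar x\|^2.\qquad∎$$

## 4 Local quadratic convergence

We now show that some local process keeps $x^*$ within its radius forever. The letter $C$ and the $O$-symbols denote constants that depend only on $f$, $q$ and the test pairs.

**Lemma 4.1:** Let $x^*$ have type $2$. If $r$ is small enough and $\|c-x^*\|\le r$, then Algorithm 2.1 does not break down and $\|c_+-x^*\|\le Cr^2$.

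*Proof.* Put $z=(y-x^*)/r$. Every coordinate line through $y$ is at distance at least $2r$ from $c$. Therefore
$$\|z\|\le4,\qquad \operatorname{dist}(z,\mathbb Re_i)\ge1\quad\text{for all }i.\tag{4.1}$$
So $\lambda=\|\nabla f(y)\|$ lies between two positive multiples of $r$, and the gradient is nonzero at all the points queried.

Let $G=\nabla f/\lambda$ and $J=r\nabla^2f(x^*)/\lambda$. The matrix $J$ is symmetric, and $J$ and $J^{-1}$ are bounded. The Lipschitz continuity of the Hessian gives
$$\nu^0=Jz+O(r),\qquad G(y+rh)=\nu^0+Jh+O(r\|h\|)\quad(\|h\|\le1).\tag{4.2}$$

In particular $G(y\pm re_l)=J(z\pm e_l)+O(r)$. By (4.1), the matrix with columns $z\pm e_l$ is bounded and its least singular value is bounded away from zero. Hence the lengths $\lambda_\pm=\|G(y\pm re_l)\|$ lie between positive constants, and the least singular value of $[\nu^+\ \nu^-]$ is bounded away from zero. By (4.2),
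$$\lambda_+\nu^++\lambda_-\nu^-=2\nu^0+O(r).$$
It follows that $\alpha_\pm=\lambda_\pm+O(r)$ and $\gamma^l=Je_l+O(r)$.

For $i\ne l$ let $\lambda_i=\|G(y+r^2e_i)\|$. Taking $h=re_i$ in (4.2),
$$\lambda_i\nu^i=\nu^0+rJe_i+O(r^2).\tag{4.3}$$
Thus $\nu^i=\nu^0+O(r)$, and $|\nu^i_l|\ge1/(2\sqrt n)$ for small $r$. By symmetry, $J_{li}=J_{il}=\gamma^l_i+O(r)$. The $l$th coordinate of (4.3) now gives $\alpha_i=\lambda_i+O(r^2)$, whence $\gamma^i=Je_i+O(r)$.

The matrix in Step 4 is therefore $J+O(r)$. So $d=-z+O(r)$ and $c_+=x^*+O(r^2)$. ∎

Let now $x^*$ have type at most $q$. Lemma A.1 provides an affine map $\Phi_*(u)=x^*+B_*u$ with $|\det B_*|=1$, even integers $m_i\in[2,q]$, and a polynomial $Q$ that is positive off the origin. With $D_s=\operatorname{diag}(s^{1/m_i})$, they satisfy $Q(D_su)=sQ(u)$ and
$$f_s:=\frac{f\circ\Phi_*\circ D_s-f^*}{s}=Q+O(s^{1/M})\tag{4.4}$$
in the $C^1$ norm on bounded sets, as $s\downarrow0$. We use the following notation.

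- $E$ is the field $u\mapsto\operatorname{diag}(1/m_i)\,u$, and $\kappa=n/\operatorname{tr}E\in[2,q]$.
- $\mathcal K$ is the group of invertible affine maps $K$ with $Q\circ K=Q$.
- $\mathcal G$ is the space of affine fields $Y$ with $\ell_Q(Y;u,v)=0$ for all $u\ne0$ and all $v$.

Their properties are collected in Lemma A.2. We fix rational test pairs as in Lemma A.2 d).

**Lemma 4.2:** There are $\epsilon,\bar\rho>0$ with the following property. Suppose that a frame of size $\rho\le\bar\rho$ has the form
$$\Phi=\Phi_*D_sKg,\qquad s>0,\quad K\in\mathcal K,\quad g\text{ affine},\quad\|g-I\|\le\epsilon.\tag{4.5}$$
Then its center satisfies $\|c-x^*\|\le\rho^{1/q}$. Moreover, Algorithm 2.2 returns $\Phi_+=\Phi_*D_{s'}K'g'$ with $s'>0$, $K'\in\mathcal K$ and
$$\|g'-g\|\le C\rho^{1/(2M)}.$$

*Proof.* By Lemma A.2 a), $\rho^n=s^{\operatorname{tr}E}|\det g|$. So $s\le C\rho^\kappa\le C\rho^2$. Since $\mathcal K$ is bounded,
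$$\|c-x^*\|=\|B_*D_sKg(0)\|\le Cs^{1/q}\le C\rho^{2/q}\le\rho^{1/q}$$
for small $\bar\rho$.

*The measured equations.* Let $P=Q\circ g=Q\circ K\circ g$. We have $(f\circ\Phi-f^*)/s=f_s\circ K\circ g$. By (4.4), the gradient of this function is $\nabla P+O(\delta^2)$ on bounded sets, because $s^{1/M}\le C\delta^2$.

For small $\epsilon$ there are fixed balls about the points $u^j$ on which $\nabla P$ is bounded away from zero and $\omega_P$ has bounded first and second derivatives, uniformly in $g$. On these balls $\omega_\Phi=\omega_P+O(\delta^2)$. In the notation of (2.1) and (2.2) at the pair $(u^j,v^j)$, it follows that $\hat\omega=\omega+O(\delta^2)$ and $\hat p=p+O(\delta^2)$. Using $\hat p^T\hat\omega=0$, we also get
$$\omega_\Phi(u^j+\delta\hat p)-\hat\omega=\delta Wp+O(\delta^2),\qquad \hat p^T\omega_\Phi(u^j+\delta\hat\omega)=\delta\,p^TW\omega+O(\delta^2).$$
Hence $\hat\gamma=\gamma+O(\delta)$, and for every affine field $V$,
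$$\hat\ell_j(V)=\ell_P(V;u^j,v^j)+O(\delta\|V\|).\tag{4.6}$$

*The fitted field.* Define a linear map on affine fields by
$$L_gV=\big(\ell_{Q\circ g}(g^{-1}Vg;u^j,v^j)\big)_{j=1}^N .$$
The chain rule gives $\nabla(Q\circ g)^T(g^{-1}Vg)=(\nabla Q^TV)\circ g$. For $V\in\mathcal G$ this is a constant multiple of $Q\circ g$, by Lemma A.2 b). So $L_g$ vanishes on $\mathcal G$.

The kernel of $L_I$ is exactly $\mathcal G$, and $L_g$ depends continuously on $g$. For small $\epsilon$, the maps $L_g$ are therefore uniformly injective on $\mathcal G^\perp$, that is,
$$\operatorname{dist}(V,\mathcal G)\le C\|L_gV\|.\tag{4.7}$$

The field $g^{-1}(\kappa E)g$ is bounded and has trace $n$. Since $E\in\mathcal G$, (4.6) shows that its objective value in Step 3 is $O(\delta^2)$. So the minimizer $X$ satisfies $\|X\|\le C$ and $|\hat\ell_j(X)|\le C\delta$. By (4.6) and (4.7),
$$gXg^{-1}=Y+Z,\qquad Y\in\mathcal G,\quad\|Z\|\le C\delta .$$
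Moving an $O(\delta)$ multiple of $E$ from $Z$ to $Y$, we may assume that $\operatorname{tr}Y=n$.

*The flow.* Let $R(t)=e^{tY}e^{-t(Y+Z)}$. Then $R(0)=I$ and $R'=-e^{tY}Ze^{-tY}R$. By Lemma A.2 c) and $\eta\le1/(qM)$,
$$\int_0^\tau\|e^{tY}Ze^{-tY}\|\,dt\le C\delta e^{q\tau/2}=C\rho^{1/M-q\eta/2}\le C\rho^{1/(2M)}.$$
Gronwall's inequality gives $\|R(\tau)-I\|\le C\rho^{1/(2M)}$. Now
$$\Phi_+=\Phi_*D_sKe^{-\tau(Y+Z)}g=\Phi_*D_sKe^{-\tau Y}R(\tau)g .$$
Put $\sigma=e^{-\kappa\tau}$. By Lemma A.2 c), $Q\circ e^{-\tau Y}=\sigma Q$, so $K'=D_\sigma^{-1}Ke^{-\tau Y}$ belongs to $\mathcal K$. The assertion holds with $s'=s\sigma$ and $g'=R(\tau)g$. ∎

**Definition 4.1:** A seed is *good* if $x^*$ has a neighborhood $U$ such that the process started at any $w\in U$ never breaks down, and all its centers and radii satisfy $\|c-x^*\|\le r$.

**Theorem 4.1:** If $x^*$ has type $2$, every sufficiently large Newton seed is good. If $x^*$ has type at most $q$, some frame seed of order $q$ is good.

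*Proof.* For the first claim, take $j$ so large that Lemma 4.1 applies for $r\le2^{-j}$ and that $2^{j-1}\ge C$. Let $U$ be the ball of radius $2^{-j}$ about $x^*$, and use induction.

For the second claim, use the test pairs fixed above and the constants of Lemma 4.2. Choose $\rho_*\le\min\{\bar\rho,2^{-q}\}$ so small that
$$C\sum_{i\ge0}\rho_*^{(1+\eta)^i/(2M)}\le\epsilon/2 .$$
Choose $s>0$, and then a rational matrix $B$ with $\|D_s^{-1}B_*^{-1}B-I\|\le\epsilon/4$. If $s$ is small enough, $|\det B|^{1/n}\le\rho_*$.

For $w$ in a neighborhood $U$ of $x^*$, the frame $u\mapsto w+Bu$ has the form (4.5) with $K=I$ and $\|g-I\|\le\epsilon/2$. After $i$ applications of Algorithm 2.2 the size is at most $\rho_*^{(1+\eta)^i}$. By Lemma 4.2 and induction, the total change in $g$ never exceeds $\epsilon/2$. So (4.5) holds for all the frames, and their centers satisfy $\|c-x^*\|\le\rho^{1/q}$. ∎

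## 5 Quadratic global convergence for minimizers of finite type

We can now prove the main result.

**Theorem 5.1:** Let $n\ge2$, and let $f$ be continuous on an open convex set $\Omega\subset\mathbb R^n$, with compact convex level sets. From any starting point, and for any choice of cuts by the oracle, Algorithm 3.1 either stops at a minimizer or generates a sequence with $\operatorname{dist}(x_k,X^*)\to0$. In the latter case, $\{x_k\}$ converges Q-quadratically to the minimizer $x^*$ in each of the following situations.

a) The minimizer has type $2$, and a list of all Newton seeds is used. Each iteration takes at most $n+4$ cuts.

b) The minimizer has type at most $q$, and a list of all frame seeds of order $q$ is used. Each iteration takes at most $3qM\,n(n+1)+2$ cuts, where $M=\operatorname{lcm}(2,4,\dots,q)$.

c) The minimizer has finite type, and a list of all frame seeds of all orders is used. The number of cuts per iteration is bounded, by a constant that may depend on the run.

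*Proof.* The first statement is in Theorem 3.1. In each of the three situations, the list contains a good seed by Theorem 4.1.

Suppose that infinitely many iterations are rejected. Then the good seed is started infinitely often. Since $w_k\to x^*$ by Lemma 3.2, it is eventually started in its neighborhood $U$. From then on there is no breakdown, and
$$\|c_+-c_k\|\le r_++r_k\le2r_k,$$
$$\nu(z_k)^T(c_k-z_k)=\nu(z_k)^T(c_k-x^*)+\nu(z_k)^T(x^*-z_k)\le r_k .$$
So no later iteration is rejected, which is a contradiction.

The rejections are therefore finite in number, and Theorem 3.1 gives Q-quadratic convergence. The counts in a) and b) follow from Section 2. In c), only finitely many seeds are ever used. ∎

After the last rejection, $\Lambda r_k\le1/2$ is squared at every iteration. Accuracy $\varepsilon$ is therefore reached after $\log_2\log_2(1/\varepsilon)+O(1)$ iterations as $\varepsilon\to0$. The $O(1)$ term depends on the run.

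**Corollary 5.1:** Let $n\ge2$. The single method of Theorem 5.1 c) stops at the minimizer or converges to it Q-quadratically, using $O(\log\log(1/\varepsilon))$ cuts for accuracy $\varepsilon$, on every real-analytic function on $\Omega$ with compact convex level sets. The same holds for a function of our class that is $C^\infty$ near a minimizer $x^*$, provided $f-f^*$ vanishes to infinite order at $x^*$ on no line.

*Proof.* In the $C^\infty$ case, the subspaces $S_m$ in the proof of Lemma A.1 decrease and have intersection $\{0\}$. So $S_{q+1}=\{0\}$ for some even $q$, and $x^*$ has finite type.

If an analytic $f-f^*$ vanished to infinite order on a line through $x^*$, it would vanish on the whole intersection of that line with $\Omega$. This contradicts the compactness of $X^*\subset\Omega$. ∎

**Remark 5.1:** If $\varphi$ is continuous and strictly increasing, then $f$ and $\varphi\circ f$ have the same cuts. The conclusions therefore extend to all such transforms, which need not be differentiable at $x^*$.

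## 6 Limits of the hypotheses

The following result adapts the classical adversary argument for bisection [11,16]. Reported iterates are counted as queries.

**Theorem 6.1:**

a) Let a deterministic method in $\mathbb R^n$ receive the value and all derivatives of $f$ at each query. There is a convex $C^\infty$ function, with compact level sets and a unique minimizer $x^*$, for which the $k$th query is at distance at least $8^{-k}$ from $x^*$ for every $k\ge1$.

b) If $n=1$ and the method receives only cuts, the same bound holds for a function $(x-x^*)^2$.

*Proof.* Let $\psi$ be the convolution of $\max\{|t|,5/8\}$ with a smooth even probability density supported in $[-1/8,1/8]$. It is smooth and convex, minimal on $[-1/2,1/2]$, and equal to $|t|$ for $|t|\ge3/4$.

Put $\theta_k=8^{-k}$, $\mu_k=3^{-k^2}$ and $a_0=0$. When query $k+1$ arrives, with first coordinate $t_{k+1}$, choose $a_{k+1}=a_k\pm\theta_k/4$ so that $|t_{k+1}-a_{k+1}|\ge2\theta_{k+1}$. The intervals $I_k=[a_k-\theta_k,a_k+\theta_k]$ are nested and shrink to a point $t^*$. Define $b_k$ by
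$$(\mu_k-\mu_{k+1})b_k=\mu_ka_k-\mu_{k+1}a_{k+1}.$$
Since $\mu_{k+1}\le\mu_k/3$, we have $|b_k-a_k|\le\theta_k/8$. Set
$$\phi(t)=\sum_{k\ge0}(\mu_k-\mu_{k+1})\,\theta_k\,\psi\!\left(\frac{t-b_k}{\theta_k}\right),\qquad f(x)=\phi(x_1)+\sum_{i\ge2}x_i^2 .$$
The series and all its derivatives converge locally uniformly, so $f$ is convex and $C^\infty$.

For $t\notin I_k$, the terms of index at least $k$ telescope to $\mu_k|t-a_k|$. Thus $\phi$ is determined outside $I_k$ by $a_0,\dots,a_k$. Since $t_k\notin I_k$, each query can be answered when it arrives, consistently with the final $f$.

As $t^*\in I_{k+1}$, we have $|t^*-b_k|\le\theta_k/2$, so $t^*$ minimizes every term. Any $t\ne t^*$ lies outside some $I_k$, and then $\phi'(t)$ has the sign of $t-t^*$ and modulus at least $\mu_k$. So $f$ has compact level sets and the unique minimizer $(t^*,0,\dots,0)$. Finally $|t_k-t^*|\ge\theta_k$, which proves a).

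For b), the functions $\phi$ and $(t-t^*)^2$ have the same cuts. ∎

Consequently, without finite type, or with cuts alone in dimension one, no deterministic method with a bounded number of queries per iteration converges superlinearly on the whole class.

## 7 Conclusions

In dimension at least two, the normals to the level sets suffice for quadratic convergence to any minimizer of finite type of a quasiconvex function with compact level sets. The cost is $n+4$ cuts per iteration in the nondegenerate case and $O(n^2)$ for each fixed type.

These are statements about asymptotic order in exact arithmetic, and no numerical tests are reported. The enumeration of frame seeds may be very long, and the factor $qM$ grows exponentially with $q$. Finding a good initial frame at a controlled cost, and reducing that factor, remain open.

## A The principal part and its symmetries

For smooth convex functions, the following decomposition is due to Schulz [15]. We include a proof for quasiconvex functions of finite smoothness, with the error term that we need.

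**Lemma A.1:** Let $x^*$ have type at most $q$. There are a matrix $B_*$ with $|\det B_*|=1$, even integers $m_i\in[2,q]$, and a polynomial $Q$ such that $Q(u)>0$ for $u\ne0$, $Q(D_su)=sQ(u)$ for $s>0$, and (4.4) holds.

*Proof.* Assume that $x^*=0$ and $f^*=0$. For $v\ne0$, the order of the zero of $t\mapsto f(tv)$ is even and at most $q$. The sets
$$S_m=\{v:\ f(tv)=O(|t|^m)\text{ as }t\to0\}$$
are subspaces, because $0\le f(t(v+v'))\le\max\{f(2tv),f(2tv')\}$. They decrease from $S_2=\mathbb R^n$ to $S_{q+1}=\{0\}$.

Choose a basis of determinant $\pm1$ that contains a basis of each $S_m$. Let $B_*$ have these vectors as columns, let $m_i$ be their orders, and use them as coordinates. A nonzero combination of basis vectors with a common order $m$ has order exactly $m$.

For bounded $u$ and small $s$, quasiconvexity gives
$$0\le f(D_su)\le\max_if(nu_is^{1/m_i}e_i)\le Cs .$$
So $f_s$ is bounded on bounded sets as $s\downarrow0$.

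Let $\sum_{|\alpha|\le q}a_\alpha x^\alpha$ be the Taylor polynomial of $f$, and put $w(\alpha)=\sum_i\alpha_i/m_i$. The Taylor remainder is $O(\|x\|^{q+1})$, its gradient is $O(\|x\|^q)$, and the entries of $D_s$ are at most $s^{1/q}$ for $s\le1$. Therefore
$$f_s(u)=\sum_{|\alpha|\le q}a_\alpha s^{w(\alpha)-1}u^\alpha+O(s^{1/q})$$
in $C^1$ on bounded sets. Polynomials of bounded degree that are uniformly bounded on a ball have bounded coefficients. Hence $a_\alpha=0$ whenever $w(\alpha)<1$.

Define $Q(u)=\sum_{w(\alpha)=1}a_\alpha u^\alpha$. Then $Q(D_su)=sQ(u)$. Each $w(\alpha)$ is an integer multiple of $1/M$, and $M\ge q$, so (4.4) follows.

As a limit of the $f_s$, the polynomial $Q$ is nonnegative and quasiconvex. Its zero set is thus convex and contains $0$. A polynomial that vanishes on a segment vanishes on the whole line, so the zero set is a subspace. It is invariant under $D_{1/2}$. If it were not $\{0\}$, it would contain an eigenvector $v$ of $D_{1/2}$, which is a combination of basis vectors with a common order $m$. But then $Q(v)=\lim_{t\downarrow0}f(tv)/t^m>0$, a contradiction. ∎

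**Lemma A.2:** Let $n\ge2$. With the notation of Section 4, the following statements hold.

a) $\nabla Q(u)\ne0$ for $u\ne0$. The group $\mathcal K$ is bounded, and $|\det K|=1$ for $K\in\mathcal K$.

b) $E\in\mathcal G$, and every $Y\in\mathcal G$ satisfies $\nabla Q^TY=(\operatorname{tr}Y/\operatorname{tr}E)\,Q$.

c) If $Y\in\mathcal G$ and $\operatorname{tr}Y=n$, then $Q\circ e^{tY}=e^{\kappa t}Q$ for all real $t$. For $t\ge0$,
$$\|e^{-tY}\|\le C,\qquad \|e^{tY}\|\le Ce^{qt/2},$$
with $C$ independent of $Y$.

d) There are $N$ rational test pairs, with $u^j\ne0$, such that $\mathcal G$ is the common kernel of the forms $\ell_Q(\,\cdot\,;u^j,v^j)$.

*Proof.* a) Differentiating $Q(D_su)=sQ(u)$ at $s=1$ gives Euler's identity $\nabla Q^TE=Q$. So $\nabla Q\ne0$ off the origin.

Every $u\ne0$ equals $D_sz$ for some $s>0$ and some unit vector $z$, and $Q$ has a positive minimum on the unit sphere. Hence $\{Q\le1\}$ is a compact neighborhood of $0$. Each $K\in\mathcal K$ maps it onto itself, which gives the remaining claims.

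b) Euler's identity shows that $E\in\mathcal G$. For $\sigma>0$, the surface $\{Q=\sigma\}$ is the image of $\mathbb R^n\setminus\{0\}$ under $u\mapsto D_{\sigma/Q(u)}u$. It is connected because $n\ge2$.

If $Y\in\mathcal G$, all tangential derivatives of $\nabla Q^TY$ on this surface vanish, so this function has a constant value $h(\sigma)$ there. The divergence theorem gives
$$\operatorname{tr}Y\cdot\operatorname{vol}\{Q\le\sigma\}=h(\sigma)\int_{\{Q=\sigma\}}\frac{dS}{\|\nabla Q\|}.$$
The same identity holds for $E$, with $\sigma$ in place of $h(\sigma)$. Comparing the two gives $h(\sigma)=\sigma\operatorname{tr}Y/\operatorname{tr}E$. The formula extends to the origin by continuity.

c) By b), $\frac{d}{dt}Q(e^{tY}u)=\kappa Q(e^{tY}u)$, which proves the first claim. Therefore $e^{-tY}=D_{e^{-\kappa t}}K_t$ with $K_t\in\mathcal K$. The bounds follow from a), since $m_i\ge2$ and $\kappa\le q$.

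d) Suppose that the common kernel of the pairs chosen so far contains a field $V\notin\mathcal G$. By continuity, there is a rational pair with $u\ne0$ and $\ell_Q(V;u,v)\ne0$. Adding this pair lowers the dimension of the kernel. The procedure ends after at most $N$ pairs, and we repeat pairs if necessary to obtain exactly $N$. ∎
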